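\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem*{examplecont}{Example 1 (continued)}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{abstract}
In this paper, we determine the best infinite-horizon safety bound that follows from the constants of a $k$-inductive interpolation-inspired barrier certificate for a discrete-time stochastic system.
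Oumer, Murali and Zamani analyze two ways of combining interpolation with $k$-induction by a union bound, and leave the comparison of combinations open.
We describe a combination by a finite graph whose edges are multi-step expectation inequalities, each involving at most two functions.
For every such graph with positive initial levels, the worst-case failure probability equals the value of a covering linear program, truncated at one.
We solve this program in closed form for all of their certificates.
This strictly improves two of their bounds and replaces a third, which is false as printed.
Next, we show that every graph certificate can be turned, with arbitrarily small loss, into an eventually periodic one-step certificate.
If the template is a finite-dimensional space of bounded functions that contains the constants and is preserved by the transition operator, the new certificate stays in the template, and its period can be read off from the roots of unity in the spectrum of that operator.
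When $1$ is the only such root, interpolation alone matches every combination to any accuracy.
Finally, for a scalar system on the half-line, the earlier bounds are vacuous for polynomials of every degree, whereas ours approach the exact safety probability in degree five.
\end{abstract}

\title[Optimal Bounds for $k$-Inductive and Interpolation-Inspired Certificates]{Optimal Safety Bounds for $k$-Inductive and Interpolation-Inspired Barrier Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}
\label{sec:intro}

Barrier certificates reduce the safety verification of a stochastic system to finitely many inequalities between functions.
In the classical form \cite{PJP07}, one looks for a nonnegative supermartingale that starts below $\gamma$ and is at least $1$ on the unsafe set. The failure probability is then at most $\gamma$.
The search is carried out in a fixed template, such as the polynomials of a given degree, and the template may contain no useful function.

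Two techniques from model checking have been adapted to this situation.
With $k$-induction \cite{SSS00,AMTZ22}, a decrease in expectation is needed only over $k$ steps.
With interpolation \cite{McM03}, the first $\ell$ time steps receive functions of their own.
Oumer, Murali and Zamani \cite{OMZ25} introduced the resulting interpolation-inspired barrier certificates (IBCs) for stochastic systems, together with two $k$-inductive versions ($k$-IBCs).
Their safety theorems add one term for each of the first $\ell$ time steps and one term for each residue modulo $k$.
They point out that many other combinations are possible, and leave open which of them give better guarantees or allow simpler templates.

We address both the quality of the bounds and the choice of combination.
A combination is described by a finite graph, which we call a \emph{scheme}.
A safety proof is then a flow on this graph that covers every time step, and the cost of the flow bounds the failure probability.
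We show that no other argument based on the same constants can do better.
We also show that the flow can be taken eventually periodic, with arbitrarily small loss, which leads to a common normal form for all schemes.
Throughout, a bound is called optimal if it is the supremum of the failure probability over all systems that have a certificate with the given constants. An individual system may of course be safer.

\vspace{0.5em}
\noindent\textbf{Contributions.}
Our results are the following.
\begin{enumerate}
\item For every scheme with positive initial levels, the optimal bound is the infimum of the costs of covering flows, truncated at one (Theorem~\ref{thm:main}). It is approached by linear systems with multiplicative noise and linear certificates, and it can be computed to any accuracy by finite linear programs (Corollary~\ref{cor:lp}).
\item We give the optimal bounds for all certificates of \cite{OMZ25} in closed form (Theorem~\ref{thm:closed}). For the first $k$-IBC with $\ell\ge1$ and $c>0$, put $A_t=\alpha_0\cdots\alpha_{t-1}$ and $D=k(k-1)c/2$. The failure bound $D+\gamma(A_0+\dots+A_{\ell-1}+kA_\ell)$ of \cite{OMZ25} becomes
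\[
D+\gamma\max\{(1-D)A_1,\dots,(1-D)A_{\ell},\,kA_\ell\},
\]
which is optimal whenever it is below one. We also show that the bound printed for the second $k$-IBC is false, and that the known bounds for pure $k$-induction are optimal.
\item Every certificate for a scheme is matched, to any accuracy, by an eventually periodic one-step certificate, possibly in a larger template (Theorem~\ref{thm:normal}).
\item Suppose that the template is a finite-dimensional space of bounded functions, contains the constants, and is preserved by the transition operator. Then one sequence of convex programs converges to the best bound over all schemes. If no root of unity other than $1$ is an eigenvalue of the operator, these programs use interpolation only (Theorem~\ref{thm:period}).
\item The gain cannot be recovered by tuning the earlier bounds. For the system in Example~\ref{ex:1}, they prove nothing for any polynomial degree and any hyperparameters, while our bound converges to the exact probability in degree five.
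\end{enumerate}

\vspace{0.5em}
\noindent\textbf{Related works.}
The closest works are \cite{OMZ25} and \cite{AMTZ22}, whose certificates are special schemes.
Mazouz, Laurenti and Lahijanian \cite{MLL26} observe that the union bound in \cite{OMZ25} is conservative and that the gains $\alpha_i$ make synthesis bilinear. They avoid both problems with time-varying one-step certificates over a finite horizon.
For an IBC with all $\alpha_i=1$, our bound $\gamma$ is the infinite-horizon form of this familiar argument, and we do not claim it as new.
Our results concern the optimal bound in the presence of gains, offsets and multi-step conditions, and the fact that time-varying certificates with finitely many distinct functions match every scheme.
Time-varying $k$-inductive certificates appear in \cite{LSZ24}.
Other relaxations of the supermartingale condition, and converse theorems for unrestricted functions, are given in \cite{Xue23,Xue24}.
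Latticed $k$-induction \cite{BCK21} takes pointwise minima between steps, so its conditions are not schemes in our sense.

The use of graphs to organize inequalities comes from path-complete Lyapunov functions \cite{AJPR14}; see \cite{PCS26} for supermartingale certificates of this kind.
The authors of \cite{JAPR17} characterize the graphs that prove stability of switched linear systems. Theorem~\ref{thm:main} answers an analogous quantitative question, in which the graph has to cover time steps rather than switching sequences.
Our proofs borrow three further ideas: summing a multi-step certificate along the dynamics \cite{GGLW14}, decomposing a flow into paths \cite{FF62}, and cancelling an oscillating error by a perturbed test function \cite{Kus84}.

\vspace{0.5em}
\noindent\textbf{Organization.}
Section~\ref{sec:prelims} recalls the certificates of \cite{OMZ25}.
Section~\ref{sec:main} proves the optimal bounds and the normal form.
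Section~\ref{sec:synthesis} turns to computation, and Section~\ref{sec:case} contains case studies.
A lemma on periodic flows is proved in Appendix~\ref{app:periodic}.

\section{Preliminaries}
\label{sec:prelims}

We write $\N=\{0,1,2,\dots\}$, and $\one_Z$ for the indicator of a set $Z$.
Empty sums are $0$, empty products are $1$, and $\inf\emptyset=\infty$.
All sets and functions are Borel.

\subsection{Stochastic Dynamical System}

\begin{definition}
A discrete-time stochastic dynamical system (dt-SS) $\Sys=(\Xx,\Xx_0,w,f)$ consists of a state set $\Xx\subseteq\R^n$, an initial set $\Xx_0\subseteq\Xx$, an i.i.d.\ sequence $w(t)$ with values in a set $\Ww$, and a measurable map $f:\Xx\times\Ww\to\Xx$. It evolves by
\[
x(t+1)=f(x(t),w(t)),\qquad x(0)=x_0\in\Xx_0 .
\]
\end{definition}

As in \cite{OMZ25}, any stopping at the boundary of $\Xx$ is regarded as part of $f$.
Each system comes with an unsafe set $\Xx_u\subseteq\Xx$, which we assume to be disjoint from $\Xx_0$.
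Let $\tau\ge1$ be the first time at which $x(t)\in\Xx_u$.
The \emph{failure probability} from $x_0$ is $\Pro\{\tau<\infty\}$, and the safety probability is its complement.

The \emph{transition operator} is $Pg(x)=\E[g(f(x,w))]$. Thus $P^jg(x)$ is the expected value of $g$ after $j$ steps from $x$.
A \emph{template} is a linear space $\Tt$ of real functions on $\Xx$ that contains the constants and satisfies $P^j|g|<\infty$ for all $g\in\Tt$ and $j\in\N$.

\subsection{Barrier Certificates}

We call $B:\Xx\to[0,\infty)$ a \emph{candidate} if $B\ge1$ on $\Xx_u$.
The following definition collects the certificates of \cite{OMZ25}. Inequalities for which no set is named are required on $\Xx\setminus\Xx_u$.

\begin{definition}
\label{def:old}
Let $\ell\in\N$, $k\ge1$, $0\le\gamma\le1$, $c\ge0$ and $\alpha_i,\beta_j,\lambda_i>0$. Put $\iota(j)=\max\{\ell-j-1,0\}$, and consider the conditions
\begin{equation}
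\label{eq:prefix}
B_0\le\gamma\ \text{ on }\Xx_0,\qquad PB_{i+1}\le\alpha_iB_i\quad(0\le i<\ell).
\end{equation}
\begin{itemize}
\item Candidates $B_0,\dots,B_\ell$ form an \emph{IBC} if they satisfy \eqref{eq:prefix} and $PB_\ell\le B_\ell$.
\item They form a \emph{$k$-IBC v1} if they satisfy \eqref{eq:prefix}, $PB_\ell\le B_\ell+c$ and $P^kB_\ell\le B_\ell$.
\item Candidates $B_0,\dots,B_{\ell+k-1}$ form a \emph{$k$-IBC v2} if they satisfy \eqref{eq:prefix} and
\begin{align*}
P^{\ell+j-\iota(j)}B_{\ell+j}&\le\beta_jB_{\iota(j)} &&(1\le j<k),\\
P^kB_{\ell+j}&\le B_{\ell+j} &&(0\le j<k).
\end{align*}
\item Candidates $B_0,\dots,B_{k-1}$ form a \emph{$k$-BC} if $P^iB_i\le\lambda_i$ on $\Xx_0$ and $P^kB_i\le B_i$ for $0\le i<k$.
\end{itemize}
\end{definition}

For $\ell=0$, an IBC is a classical barrier certificate and a $k$-IBC v1 is the certificate of \cite{AMTZ22}. We abbreviate
\[
A_t=\prod_{i=0}^{\min\{t,\ell\}-1}\alpha_i\quad(t\in\N),\qquad M=\max_{t\ge1}A_t,\qquad D=\frac{k(k-1)c}{2}.
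\]
For $\ell\ge1$, Theorems 3.2, 3.6 and 3.8 of \cite{OMZ25} state the following upper bounds on the failure probability:
\begin{align}
&\gamma\sum_{t=0}^{\ell}A_t &&\text{(IBC)},\label{eq:old1}\\
&\gamma\Big(\sum_{t=0}^{\ell-1}A_t+kA_\ell\Big)+D &&\text{($k$-IBC v1)},\label{eq:old2}\\
&\gamma\Big(\sum_{t=0}^{\ell}A_t+\sum_{j=1}^{\ell-1}\beta_jA_{\ell-j}+\sum_{j=\ell}^{k-1}\beta_j\Big) &&\text{($k$-IBC v2)}.\label{eq:old3}
\end{align}
For $\ell=0$, each of the stated bounds is at least $\gamma$. Theorem 3.4 of \cite{OMZ25} gives $\sum_i\lambda_i$ for a $k$-BC.
The next example shows that all of these bounds can be uninformative for a very safe system.

\begin{example}
\label{ex:1}
Fix $R\ge3$, and consider $x(t+1)=w(t)x(t)$ with
\[
\Xx=[0,\infty),\qquad \Xx_0=\{1\},\qquad \Xx_u=[\tfrac12,\tfrac34]\cup[R-1,R+1].
\]
The noise takes the values $R$, $1$ and $0$ with probabilities $R^{-2}$, $1-R^{-1}$ and $R^{-1}-R^{-2}$.
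The state stays at $1$ until it jumps to $R$ or to the fixed point $0$, so the failure probability is $1/R$.
We claim that for polynomial certificates, each of the bounds above is at least $1$, whatever the degree and the hyperparameters.

Let $B$ be a polynomial candidate with $P^kB\le B$ outside $\Xx_u$. Its leading coefficient is positive.
We have $\E w=1$ and $\E w^d>1$ for $d\ge2$, so a comparison of leading terms as $x\to\infty$ shows that $B$ is affine and nondecreasing.
Hence
\[
PB(1)=B(1)\ge B(\tfrac12)\ge1 .
\]
This settles $k$-BCs and the case $\ell=0$.
For $\ell\ge1$, it applies to $B_\ell$ and gives $\alpha_{\ell-1}B_{\ell-1}(1)\ge1$.
With $s=\sqrt{1-1/R}$, condition \eqref{eq:prefix} also gives $\alpha_tB_t(1)\ge R^{-2}+s^2B_{t+1}(1)$. Therefore
\[
\gamma\ge B_0(1)\ge\sum_{t=1}^{\ell-1}\frac{R^{-2}s^{2(t-1)}}{A_t}+\frac{s^{2(\ell-1)}}{A_\ell}.
\]
By the Cauchy--Schwarz inequality and $1/R=1-s^2\ge1-s$,
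\[
\gamma\sum_{t=1}^{\ell}A_t\ge\Big((1-s)\sum_{t=1}^{\ell-1}s^{t-1}+s^{\ell-1}\Big)^2=1 .
\]
Each of \eqref{eq:old1}--\eqref{eq:old3} is at least the left-hand side, which proves the claim.
\end{example}

\section{Optimal Bounds for Interpolation and $k$-Induction}
\label{sec:main}

We first find the optimal bound for an arbitrary scheme. We then evaluate it for the certificates of Definition~\ref{def:old}, and finally compare different schemes on a fixed system.

\subsection{Schemes and Covers}

\begin{definition}[Scheme]
\label{def:scheme}
A \emph{scheme} $G$ is a finite directed multigraph on a vertex set $V$ and an additional root, which has no incoming edge.
An edge $e$ that leaves the root is an \emph{entry edge}, and carries a length $n_e\in\N$ and a level $\lambda_e>0$.
Any other edge is an \emph{inner edge}, and carries an integer length $n_e\ge1$, a gain $\alpha_e>0$ and an offset $c_e\ge0$.
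A \emph{$G$-certificate} is a family of candidates $(B_v)_{v\in V}$ such that
\begin{align}
P^{n_e}B_v&\le\lambda_e &&\text{on }\Xx_0, &&\text{for each entry edge $e$ into $v$},\label{eq:entry}\\
P^{n_e}B_v&\le\alpha_eB_u+c_e &&\text{on }\Xx\setminus\Xx_u, &&\text{for each inner edge $e:u\to v$}.\label{eq:inner}
\end{align}
The \emph{optimal bound} $\rho(G)$ is the supremum of the failure probability over all systems that have a $G$-certificate and all their initial states.
\end{definition}

For $\gamma>0$, each certificate in Definition~\ref{def:old} is a $G$-certificate, with one vertex for each function and one edge for each inequality.
We write $h(e)$ for the head of $e$, and $\bar n$ for the maximum of $1$ and all edge lengths.

\begin{definition}[Cover]
\label{def:cover}
Let $y_e(t)\ge0$ be given for all edges $e$ and times $t\in\N$, with $y_e(t)=0$ if $e$ is an entry edge and $t\ge1$. Set $y_e(t)=0$ for $t<0$, and define
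\begin{gather*}
a_v(t)=\sum_{e:\,h(e)=v}y_e(t-n_e),\qquad d_v(t)=\sum_{e\text{ leaving }v}\alpha_ey_e(t),\qquad a(t)=\sum_{v\in V}a_v(t),\\
C(t)=\sum_{s\ge t}\ \sum_{e\text{ inner}}c_ey_e(s),\qquad \cost(y)=C(0)+\sum_{e\text{ entry}}\lambda_ey_e(0).
\end{gather*}
We call $y$ a \emph{flow} if $\cost(y)<\infty$ and $d_v(t)\le a_v(t)$ for all $v\in V$ and $t\in\N$.
A flow is a \emph{cover} if
\begin{equation}
\label{eq:cover}
a(t)+C(t)\ge1\qquad\text{for all }t\ge1 .
\end{equation}
\end{definition}

The number $y_e(t)$ is the weight with which the inequality $e$ is used at time $t$.
We picture it as mass: an inner edge consumes $\alpha_ey_e(t)$ at its tail, and delivers $y_e(t)$ at its head $n_e$ steps later.
The term $C(t)$ in \eqref{eq:cover} reflects that a trajectory which has already failed incurs no further offsets.

\begin{theorem}[Covers give the optimal bound]
\label{thm:main}
For every scheme $G$,
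\begin{equation}
\label{eq:main}
\rho(G)=\min\big\{1,\ \inf\{\cost(y): y\text{ is a cover}\}\big\}.
\end{equation}
The supremum defining $\rho(G)$ does not change if it is restricted to systems $x(t+1)=w(t)x(t)$ on a simplex, with random matrices $w(t)$, and to linear certificates that satisfy \eqref{eq:inner} on all of $\Xx$.
\end{theorem}

The upper bound rests on a construction that we will use again.

\begin{lemma}
\label{lem:W}
Let $(B_v)$ be a $G$-certificate and let $y$ be a cover. For $t\ge1$, define $W_t:\Xx\to[0,\infty]$ by
\begin{equation}
\label{eq:W}
W_t=C(t)+\sum_e\ \sum_{s:\ s<t\le s+n_e}y_e(s)\,P^{s+n_e-t}B_{h(e)} .
\end{equation}
With $\theta=\cost(y)$, these functions satisfy, for all $t\ge1$,
\begin{equation}
\label{eq:lasso}
W_t\ge\one_{\Xx_u}\text{ on }\Xx,\qquad PW_{t+1}\le W_t\text{ on }\Xx\setminus\Xx_u,\qquad PW_1\le\theta\text{ on }\Xx_0 .
\end{equation}
Moreover, any sequence satisfying \eqref{eq:lasso} implies $\Pro\{\tau<\infty\}\le\theta$ for all $x_0\in\Xx_0$.
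\end{lemma}

\begin{proof}
The terms of \eqref{eq:W} with $s+n_e=t$ add up to $\sum_va_v(t)B_v$, and all others are nonnegative. On $\Xx_u$ we therefore have $W_t\ge a(t)+C(t)\ge1$.

For $t\ge0$,
\[
PW_{t+1}=C(t+1)+\sum_e\ \sum_{s:\ s\le t<s+n_e}y_e(s)\,P^{s+n_e-t}B_{h(e)} .
\]
On $\Xx\setminus\Xx_u$, condition \eqref{eq:inner} bounds the terms with $s=t$ and $e$ inner by
\[
\sum_vd_v(t)B_v+C(t)-C(t+1)\le\sum_va_v(t)B_v+C(t)-C(t+1).
\]
If $t\ge1$, the remaining terms are exactly the terms of $W_t$ with $s+n_e>t$. This gives $PW_{t+1}\le W_t$.
If $t=0$, the remaining terms come from the entry edges of positive length, while $\sum_va_v(0)B_v$ comes from the entry edges of length zero.
Since $\Xx_0\subseteq\Xx\setminus\Xx_u$, condition \eqref{eq:entry} gives $PW_1\le\cost(y)$ on $\Xx_0$.

Finally, under \eqref{eq:lasso}, the stopped process $W_{t\wedge\tau}(x(t\wedge\tau))$, $t\ge1$, is a nonnegative supermartingale with mean at most $\theta$. It is at least $1$ on $\{\tau\le t\}$. Hence $\Pro\{\tau\le t\}\le\theta$ for every $t$.
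\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:W} shows that $\rho(G)$ is at most the right-hand side of \eqref{eq:main}. We prove the converse in three steps.

\emph{Step 1: a finite linear program.}
Fix $T\ge1$. The variables are $q(t)\ge0$ for $1\le t\le T$, and $m_v(t)\ge0$ for $v\in V$ and $0\le t\le T$.
Put $q(0)=0$ and $r(t)=1-\sum_{j\le t}q(j)$.
Let $\underline\rho_T$ be the maximum of $\sum_tq(t)$ subject to $r(T)\ge0$ and
\begin{align}
m_v(n_e)+q(n_e)&\le\lambda_e,\label{eq:lp1}\\
m_v(t+n_e)+q(t+n_e)&\le\alpha_em_u(t)+c_er(t).\label{eq:lp2}
\end{align}
Here \eqref{eq:lp1} is imposed for each entry edge $e$ into $v$ with $n_e\le T$, and \eqref{eq:lp2} for each inner edge $e:u\to v$ and $0\le t\le T-n_e$.
The origin is feasible and the objective is at most $1$, so the maximum exists.
Extending a solution by zeros shows that $\underline\rho_T$ is nondecreasing. Let $\underline\rho\le1$ be its limit.

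\emph{Step 2: feasible points are systems.}
Multiply an optimal solution by some $\xi\in(0,1)$. It stays feasible by convexity, and now $r(T)>0$.
Consider the Markov chain on $\{0,\dots,T,\mathsf{bad},\mathsf{end}\}$ with initial state $0$ and unsafe state $\mathsf{bad}$.
From $t<T$, it moves to $t+1$ with probability $r(t+1)/r(t)$ and to $\mathsf{bad}$ with probability $q(t+1)/r(t)$.
From $T$, $\mathsf{bad}$ and $\mathsf{end}$, it moves to $\mathsf{end}$.
Its failure probability is $\sum_tq(t)=\xi\underline\rho_T$. Define
\[
B_v(t)=m_v(t)/r(t),\qquad B_v(\mathsf{bad})=1,\qquad B_v(\mathsf{end})=0 .
\]
For $j\ge1$ and $t+j\le T$,
\[
P^jB_v(t)=\frac{m_v(t+j)+q(t+j)}{r(t)},
\]
and $P^jB_v$ vanishes at all other states.
So \eqref{eq:lp1} gives \eqref{eq:entry}, and \eqref{eq:lp2} gives \eqref{eq:inner} at every state, including $\mathsf{bad}$.

Now identify the states with the vertices of a standard simplex $\Xx$. Let $w$ be the random matrix whose column at a state is a random successor of that state, and extend each $B_v$ linearly.
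The sets $\Xx_0$ and $\Xx_u$ are single vertices.
The inequalities \eqref{eq:inner} are affine in $x$ and hold at all vertices, hence on $\Xx$.
Letting $\xi\to1$ and $T\to\infty$, we see that $\underline\rho$ is at most the restricted supremum in the theorem. In particular, $\underline\rho\le\rho(G)$.

\emph{Step 3: duality.}
It remains to find a cover of cost at most $\underline\rho$ when $\underline\rho<1$.
Take an optimal dual solution of the program in Step~1. Denote the multiplier of $r(T)\ge0$ by $\zeta\ge0$, that of \eqref{eq:lp1} by $y_e(0)$, and that of \eqref{eq:lp2} by $y_e(t)$. Set all other $y_e(t)$ to zero.
The dual constraint of $m_v(t)$ is $d_v(t)\le a_v(t)$, so $y$ is a flow.
The dual constraint of $q(t)$ is $a(t)+C(t)+\zeta\ge1$, and strong duality gives $\zeta+\cost(y)=\underline\rho_T$. Let
\[
S(t)=\cost(y)-C(t)=\sum_{e\text{ entry}}\lambda_ey_e(0)+\sum_{s<t}\ \sum_{e\text{ inner}}c_ey_e(s).
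\]
Then
\begin{equation}
\label{eq:limit}
S(t)\le\underline\rho\quad\text{and}\quad a(t)+\underline\rho-S(t)\ge1\qquad(1\le t\le T).
\end{equation}
On entry edges, $y_e(0)\le1/\lambda_e$. On an inner edge leaving $u$, $y_e(t)\le a_u(t)/\alpha_e$.
By induction on $t$, each $y_e(t)$ is therefore bounded independently of $T$.
Let $y$ now denote a pointwise limit along a subsequence $T\to\infty$.
Each inequality in \eqref{eq:limit}, and each inequality $d_v(t)\le a_v(t)$, involves finitely many variables and so passes to the limit.
Thus $y$ is a flow, $\zeta':=\underline\rho-\cost(y)$ lies in $[0,\underline\rho]$, and $a(t)+C(t)\ge1-\zeta'$ for all $t\ge1$.
Consequently $y/(1-\zeta')$ is a cover, and its cost is $(\underline\rho-\zeta')/(1-\zeta')\le\underline\rho$.
\end{proof}

Note that the proof also gives $\underline\rho_T\uparrow\rho(G)$.

\subsection{Closed Forms for IBCs and $k$-IBCs}

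We now solve the covering problem for the schemes of Definition~\ref{def:old}.

\begin{theorem}[Optimal bounds in closed form]
\label{thm:closed}
Let $\gamma>0$. For each certificate of Definition~\ref{def:old}, the optimal bound is $\min\{1,\theta\}$, where $\theta$ is given by
\begin{align}
&\gamma M &&\text{(IBC, and $k$-IBC v1 with $c=0$)},\label{eq:new1}\\
&D+\gamma\max\{(1-D)M,\ kA_\ell\} &&\text{($k$-IBC v1 with $c>0$)},\label{eq:new2}\\
&\gamma\max_{t\ge1}\Big(A_t+\sum_{\substack{1\le j<k\\ \iota(j)<t}}\beta_jA_{\iota(j)}\Big) &&\text{($k$-IBC v2)},\label{eq:new3}\\
&\lambda_0+\dots+\lambda_{k-1} &&\text{($k$-BC)}.\label{eq:new4}
\end{align}
\end{theorem}

Observe that for $\ell\ge1$, the quantities \eqref{eq:new1} and \eqref{eq:new2} are smaller than \eqref{eq:old1} and \eqref{eq:old2} by at least $\gamma$.
For $\ell=0$, formula \eqref{eq:new2} is the bound $k\gamma+D$ of \cite{AMTZ22}. That bound is thus optimal for every $c>0$, although it drops to $\gamma$ at $c=0$.
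The formulas remain valid upper bounds for $\gamma=0$, as one sees by letting $\gamma\downarrow0$.

\begin{proof}
We apply Theorem~\ref{thm:main}. In the schemes containing \eqref{eq:prefix}, let $\eta$ be the mass on the entry edge.

\emph{$k$-BC.}
Vertex $i$ receives mass only at the times $i,i+k,i+2k,\dots$, in nonincreasing amounts, and no other vertex receives mass at these times.
So a cover puts at least one unit on each entry edge, and one unit on each is enough. This gives \eqref{eq:new4}.

\emph{$k$-IBC v2.}
Vertex $i<\ell$ receives mass only at time $i$.
Vertex $\ell+j$ receives mass only at the times $\ell+j,\ell+j+k,\dots$, in nonincreasing amounts.
Each time is thus served by exactly one vertex, and $C\equiv0$.
A cover must put at least one unit on each edge with gain $\beta_j$ and on each loop, and must have $a_t(t)\ge1$ for $1\le t\le\ell$.
For $\ell=0$ this says $\eta\ge1+\sum_j\beta_j$, which is also sufficient.
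For $\ell\ge1$, the flow condition at vertex $i<\ell$ gives
\[
a_i(i)\ge\alpha_ia_{i+1}(i+1)+\sum_{j:\,\iota(j)=i}\beta_j .
\]
Multiplying by $A_i$ and summing over $i<t$, we get
\[
\eta\ge A_ta_t(t)+\sum_{j:\,\iota(j)<t}\beta_jA_{\iota(j)}\qquad(1\le t\le\ell).
\]
Hence $\eta$ is at least the maximum in \eqref{eq:new3}, which is attained for some $t\le\ell$.
Conversely, let $\eta$ equal this maximum, and define $a_t(t)$ by equality in the last display. Then $a_t(t)\ge1$, and one unit on each $\beta_j$-edge and each loop completes a cover.

\emph{IBC.}
An IBC is a $k$-IBC v2 with $k=1$, which gives \eqref{eq:new1}.
A $k$-IBC v1 with $c=0$ is an IBC. Conversely, the extremal IBCs of Theorem~\ref{thm:main} satisfy $PB_\ell\le B_\ell$ on all of $\Xx$, so they also satisfy $P^kB_\ell\le B_\ell$. The two optimal bounds therefore agree.

\emph{$k$-IBC v1 with $c>0$: a cover.}
Let $\eta=\max\{(1-D)M,kA_\ell\}$, and carry all mass along the path $0\to\dots\to\ell$. Then $a(t)=\eta/A_t$ for $t\le\ell$, and at least $k$ units reach vertex $\ell$.
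For each $0\le j<k$, let one unit take the one-step loop $j$ times and the $k$-step loop forever after.
This covers all $t\ge\ell$, and $C(t)=D$ for $t\le\ell$.
For $1\le t<\ell$, we have $a(t)+C(t)\ge1$ by the choice of $\eta$. The cost is \eqref{eq:new2}.

\emph{$k$-IBC v1 with $c>0$: the lower bound.}
Consider any cover of cost less than $1$.
Let $b(t)=a_\ell(\ell+t)$, and let $\phi(t)$ and $\psi(t)$ be the masses on the one-step loop and on the $k$-step loop at time $\ell+t$.
Then $\phi(t)+\psi(t)\le b(t)$, so
\[
b(t+k)=\phi(t+k-1)+\psi(t)\le b(t)-\phi(t)+\phi(t+k-1)\qquad(t\ge0).
\]
Also $b(j)=\phi(j-1)$ for $1\le j<k$.
The sums $U_j=\sum_{i\ge0}\phi(j+ik)$, $0\le j<k$, are finite because $c>0$.
Since $C(t)\to0$, we have $\liminf_tb(t)\ge1$. Telescoping along each residue class yields
\[
1\le b(0)+U_{k-1}-U_0,\qquad 1\le U_{j-1}-U_j\quad(1\le j<k).
\]
It follows that $b(0)\ge k$ and $U_j\ge k-1-j$.
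Hence $\eta\ge kA_\ell$ and $C(0)=c\sum_jU_j\ge D$. The cost $\gamma\eta+C(0)$ is thus at least $D+\gamma kA_\ell$.

For $1\le t\le\ell$, condition \eqref{eq:cover} gives $\eta/A_t+C(0)\ge1$. So $\eta\ge(1-C(0))M$, and this also holds for $\ell=0$, where $M=1$ and $\eta\ge k$. Therefore
\[
0<1-\cost(y)\le(1-C(0))(1-\gamma M).
\]
Since $C(0)<1$, both factors are positive, and the product is at most $(1-D)(1-\gamma M)$.
This says $\cost(y)\ge D+\gamma(1-D)M$.
\end{proof}

\begin{remark}
\label{rem:false}
The bound \eqref{eq:old3} is false as printed.
Take $\Xx=\{0,\dots,4\}$, $f(x)=\min\{x+1,4\}$, $\Xx_0=\{0\}$ and $\Xx_u=\{3\}$.
Let $\ell=k=2$, $\gamma=\alpha_0=1/10$, $\alpha_1=1$ and $\beta_1=10$.
Let $B_0(0)=1/10$ and $B_0=10$ elsewhere, and put $B_1=\one_{\{0,2,3\}}$ and $B_2=B_3=\one_{\{1,3\}}$.
These functions form a $k$-IBC v2, and \eqref{eq:old3} equals $0.22$, but the system fails surely.
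The cause is an index shift: $A_{\ell-j}$ should be $A_{\ell-j-1}$. For $\ell\ge1$, \eqref{eq:new3} is smaller than the corrected expression by at least $\gamma$.
\end{remark}

We return to the system for which the earlier bounds prove nothing.

\begin{examplecont}
For $\ell\ge1$, we construct an IBC with all $\alpha_i=1$ and $B_t(x)=xg_t(x)$, where each $g_t$ is a polynomial of degree at most four that is nonnegative on $\Xx$.
Start with $g_\ell=2$. Given $g_{t+1}$, define
\[
\varphi(x)=\begin{cases}1/x, & x\in\Xx_u,\\ R^{-1}g_{t+1}(Rx)+(1-R^{-1})g_{t+1}(x), & x\in\Xx\setminus\Xx_u.\end{cases}
\]
Then $x\varphi(x)=PB_{t+1}(x)$ outside $\Xx_u$, so it suffices to have $g_t\ge\varphi$ on $\Xx$.
The function $\varphi$ is nonnegative, locally bounded, smooth near $1$ and $R$, and $O(x^4)$ at infinity.
Let $H$ be the polynomial of degree at most three that matches $\varphi$ and $\varphi'$ at $1$ and $R$.
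The quotient of $\varphi-H$ by $(x-1)^2(x-R)^2$ is bounded on $\Xx\setminus\{1,R\}$, say by $\kappa$. Take
\[
g_t=H+\kappa(x-1)^2(x-R)^2 .
\]
Then $g_t\ge\varphi$, with equality at $1$ and $R$.
So $g_{\ell-1}(1)=2$, and $g_t(1)=R^{-2}+(1-R^{-1})g_{t+1}(1)$ for $t\le\ell-2$. This gives
\[
\gamma=B_0(1)=\frac1R+\Big(2-\frac1R\Big)\Big(1-\frac1R\Big)^{\ell-1},
\]
which is below $1$ for large $\ell$.
By \eqref{eq:new1}, these polynomials of degree at most five certify safety with probability $1-\gamma$. This tends to the exact value $1-1/R$ as $\ell\to\infty$.
\end{examplecont}

\subsection{Comparing the Combinations}

So far the constants were fixed and the system varied. We now fix the system and the template, and ask which scheme should be used.

\begin{definition}[Lasso]
Let $L,p\ge1$. An \emph{$(L,p)$-lasso of level $\theta$} is a sequence $(W_t)_{t\ge1}$ of real functions that satisfies \eqref{eq:lasso} and $W_{t+p}=W_t$ for $t\ge L$.
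\end{definition}

A lasso consists of $L+p-1$ functions and involves only one-step conditions, with no gains or offsets.
For $\theta>0$ it is itself a certificate for a scheme, whose optimal bound is at most $\theta$.
For $p=1$ it is pure interpolation: its conditions are those of an IBC with unit gains, with $PW_1$ in place of $B_0$ and without the requirement $B_0\ge1$ on $\Xx_u$.

Call an inner edge \emph{free} if its offset is zero. The length of a walk is the sum of the lengths of its edges.
Let $K_G$ be the least common multiple of the lengths of the simple cycles of free edges, with $K_G=1$ if there is none.

\begin{lemma}
\label{lem:periodic}
For every cover $y$ and every $\varepsilon>0$, there are $L\ge1$ and a cover $\tilde y$ with $\cost(\tilde y)\le\cost(y)+\varepsilon$ such that $\tilde y_e(t+K_G)=\tilde y_e(t)$ for all $e$ and all $t\ge L$.
\end{lemma}

The proof is given in Appendix~\ref{app:periodic}.

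\begin{theorem}[Lassos match every scheme]
\label{thm:normal}
For every scheme $G$ and $\varepsilon>0$, there is an $L\ge1$ with the following property.
If a dt-SS has a $G$-certificate in a template $\Tt$, then it has an $(L,K_G)$-lasso of level $\rho(G)+\varepsilon$ in $\Tt+P\Tt+\dots+P^{\bar n-1}\Tt$.
\end{theorem}

\begin{proof}
If $\rho(G)=1$, take $W_t\equiv1$.
Otherwise, Theorem~\ref{thm:main} and Lemma~\ref{lem:periodic} give an eventually $K_G$-periodic cover of cost at most $\rho(G)+\varepsilon$, which depends only on $G$ and $\varepsilon$.
Its cost is finite, so its periodic part uses only free edges, and $C(t)=0$ for large $t$.
The functions \eqref{eq:W} are therefore eventually $K_G$-periodic. They lie in the stated space, and they satisfy \eqref{eq:lasso} by Lemma~\ref{lem:W}.
\end{proof}

Note that if $f$ is a polynomial of degree $\delta\ge1$ in $x$ and the certificate has degree $d$, the lasso has degree at most $d\delta^{\bar n-1}$.
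Its inequalities then have degree at most $d\delta^{\bar n}$, which is also the degree bound for the longest edge of $G$.

The period $K_G$ still depends on the scheme. For invariant templates, it can be replaced by a number that depends only on the system and the template.

\begin{theorem}[One period suffices]
\label{thm:period}
Let $\Tt$ be a finite-dimensional template of bounded functions with $P\Tt\subseteq\Tt$.
Let $p$ be the least common multiple of the orders of those eigenvalues of $P|_{\Tt}$ that are roots of unity.
Let $\theta_L$ be the infimum of the levels of $(L,p)$-lassos in $\Tt$. Then, as $L\to\infty$,
\begin{equation}
\label{eq:best}
\theta_L\ \downarrow\ \inf\{\rho(G):\ \Sys\text{ has a $G$-certificate in }\Tt\}.
\end{equation}
Moreover, if $\Tt$ contains a lasso of level $\theta$, of any period, then $\theta_L\le\theta+O(1/L)$, with a constant depending on that lasso.
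\end{theorem}

Observe that if $p=1$, then interpolation alone comes arbitrarily close to every combination of interpolation and $k$-induction in the same template, for every $k$.

\begin{proof}
The sequence $\theta_L$ is nonincreasing, and it is at least the infimum in \eqref{eq:best} because lassos are certificates for schemes.
By Theorem~\ref{thm:normal} and $P\Tt\subseteq\Tt$, it suffices to prove the last assertion.

Let $(W_t)$ be an $(L_0,K)$-lasso of level $\theta$ in $\Tt$. We may assume that $L_0\ge2$ and that $p$ divides $K$. For $t\ge L_0$, put
\[
\overline W_t=\frac pK\sum_{j=0}^{K/p-1}W_{t+jp},\qquad O_t=W_t-\overline W_t .
\]
The sequence $\overline W_t$ is $p$-periodic, and satisfies the first two conditions of \eqref{eq:lasso} by convexity.
We will pass slowly from $W$ to $\overline W$ and cancel the resulting error.

Extend $O_t$ to all integers $t$ with period $K$.
The averaging keeps exactly the Fourier modes $\zeta^t$ with $\zeta^p=1$. Hence $O_t=\sum_\zeta\zeta^t\widehat O_\zeta$, where $\zeta^K=1$, $\zeta^p\ne1$, and $\widehat O_\zeta$ lies in the complexification of $\Tt$.
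For such $\zeta$, the number $\zeta^{-1}$ is not an eigenvalue of $P|_\Tt$, so $I-\zeta P$ is invertible. The $K$-periodic sequence
\[
Z_t=-\operatorname{Re}\sum_\zeta\zeta^{t+1}(I-\zeta P)^{-1}P\widehat O_\zeta\in\Tt
\]
satisfies
\begin{equation}
\label{eq:corrector}
Z_t+PO_{t+1}=PZ_{t+1}.
\end{equation}
Let $H=\max_t\sup_x|Z_t(x)|<\infty$.

Fix $N\ge1$. Let $\sigma_t=0$ for $t\le L_0$, let $\sigma_t=(t-L_0)/N$ for $L_0\le t\le L_0+N$, and let $\sigma_t=1$ afterwards. Put
\begin{gather*}
\Delta_t=\sigma_{t+1}-\sigma_t,\qquad \eta_t=H\sum_{s\ge t}|\Delta_s-\Delta_{s+1}|,\\
W'_t=(W_t-\sigma_tO_t)+\Delta_tZ_t+\eta_t\in\Tt .
\end{gather*}
The function $W_t-\sigma_tO_t$ equals $W_t$ for $t\le L_0$, and is a convex combination of $W_t$ and $\overline W_t$ for $t\ge L_0$.
Since $\eta_t\ge H\Delta_t$, we get $W'_t\ge\one_{\Xx_u}$.
Convexity also gives $P(W_{t+1}-\sigma_tO_{t+1})\le W_t-\sigma_tO_t$ on $\Xx\setminus\Xx_u$. On that set, using \eqref{eq:corrector},
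\begin{align*}
W'_t-PW'_{t+1}&\ge\Delta_t(PO_{t+1}+Z_t)-\Delta_{t+1}PZ_{t+1}+\eta_t-\eta_{t+1}\\
&=(\Delta_t-\Delta_{t+1})PZ_{t+1}+H|\Delta_t-\Delta_{t+1}|\ \ge\ 0 .
\end{align*}
Finally, $W'_1=W_1+2H/N$, and $W'_t=\overline W_t$ for $t\ge L_0+N$.
Thus $(W'_t)$ is an $(L_0+N,p)$-lasso of level $\theta+2H/N$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:period} applies to the polynomials of degree at most $d$ when $f(x,w)=F(w)x+b(w)$, the coefficients $F$ and $b$ are bounded, and $\Xx$ is a bounded set that these affine maps preserve without stopping.
On polynomials, $P$ is block triangular with respect to the degree. Its eigenvalues other than $1$ are therefore among those of $\E[F(w)^{\otimes j}]$, $1\le j\le d$, and restricting the polynomials to $\Xx$ adds none.
In particular, $p=1$ for every $d$ if $\sup_w\|F(w)\|<1$ in some operator norm.
Section~\ref{ss:resonance} shows that the period $p$ cannot be reduced in general.
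\end{remark}

\section{Computing Bounds and Synthesizing Lassos}
\label{sec:synthesis}

We first compute the optimal bound of a given scheme, and then search for certificates.

\subsection{Optimal Bounds}

Let $\overline\rho_L$ be the minimum of $1$ and the least cost of a cover that is $K_G$-periodic from time $L\ge1$ on.
Such a cover is determined by its values at times $t<L+K_G$, and uses only free edges from time $L$ on. Its constraints need to be checked only for $t<L+K_G+\bar n$.
So $\overline\rho_L$, like $\underline\rho_T$, is obtained from a finite linear program.

\begin{corollary}
\label{cor:lp}
For every scheme, $\underline\rho_T\uparrow\rho(G)$ and $\overline\rho_L\downarrow\rho(G)$. If the constants are rational, $\rho(G)$ can be computed to any prescribed accuracy.
\end{corollary}

\begin{proof}
The first limit was obtained in the proof of Theorem~\ref{thm:main}. The second follows from that theorem and Lemma~\ref{lem:periodic}. Increase $T$ and $L$ until the two values are close enough.
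\end{proof}

\subsection{Lassos}

Suppose that $f$ is polynomial and that the noise has finite moments of all orders.
Suppose also that $\Xx$, $\Xx_0$ and $\Xx_u$ are defined by the componentwise polynomial inequalities $g\ge0$, $g_0\ge0$ and $g_u\ge0$.
The usual sum-of-squares (SOS) relaxation \cite{Par03,PJP07} then takes the following form.

\begin{lemma}
Let $W_1,\dots,W_{L+p-1}$ be polynomials, and put $W_{L+p}=W_L$. Suppose that there are vectors $s_0,s_t,s'_t,s''_t$ of SOS polynomials such that
\begin{gather*}
\theta-PW_1-s_0^\top g_0,\qquad W_t-s_t^\top g,\\
W_t-1-(s'_t)^\top g_u,\qquad W_t-PW_{t+1}-(s''_t)^\top g
\end{gather*}
are SOS for $1\le t<L+p$. Then the system is safe with probability at least $1-\theta$.
\end{lemma}

\begin{proof}
The periodic extension of $(W_t)$ satisfies \eqref{eq:lasso}, so Lemma~\ref{lem:W} applies.
\end{proof}

For fixed degrees, minimizing $\theta$ is a semidefinite program, with no constants $\alpha_i$ or $\beta_j$ to tune.
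Theorems~\ref{thm:normal} and~\ref{thm:period} compare pointwise inequalities. They make no claim about the degrees of the SOS multipliers.

\section{Case Studies}
\label{sec:case}

We apply the results to published certificates, to a new combination, and to a system that needs a nontrivial period.

\subsection{Published Certificates}

Table~\ref{tab:compare} evaluates Theorem~\ref{thm:closed} at the constants reported in \cite{OMZ25}.
We have not re-verified the numerical certificates. The entries are conditional on those certificates satisfying Definition~\ref{def:old} with the reported constants.

\begin{table}[ht]
\centering
\caption{Lower bounds on the safety probability from the same constants.}
\label{tab:compare}
\small
\begin{tabular}{|l|l|c|c|c|c|c|c|c|}
\hline
System & Type & $\ell$ & $k$ & $\gamma$ & $\alpha_i$ & $c$ & \cite{OMZ25} & Thm.~\ref{thm:closed}\\
\hline
1D & IBC & 1 & -- & 0.506 & 0.7 & -- & 0.141 & 0.645\\
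1D & v1 & 2 & 2 & 0.408 & 0.3 & 0.00156 & 0.395 & 0.876\\
1D & v1 & 3 & 3 & 0.342 & 0.3 & 0.00051 & 0.495 & 0.896\\
2D & IBC & 1 & -- & 0.1 & 0.44 & -- & 0.856 & 0.956\\
4D & v1 & 1 & 2 & $10^{-4}$ & 0.4 & $10^{-4}$ & 0.9997 & 0.99982\\
\hline
\end{tabular}
\end{table}

\subsection{A Fractional Cover}

Let $B$ and $B'$ be candidates with $PB'\le B$ and $P^2B\le B'$ outside $\Xx_u$, and with $P^iB\le\gamma$ on $\Xx_0$ for $i=0,1,2$, where $\gamma>0$.
Mass $\eta_i$ on the entry edge of length $i$ serves the times $t\ge i$ that are congruent to $i$ or $i+1$ modulo $3$.
Summing \eqref{eq:cover} over $t=1,2,3$ gives $2(\eta_0+\eta_1+\eta_2)\ge3$, and the choice $\eta_i=1/2$ is a cover.
The optimal bound is therefore $\min\{1,3\gamma/2\}$. A union bound needs two of the three entry conditions in full, and gives $2\gamma$.

\subsection{A Cyclic System}
\label{ss:resonance}

Let $p\ge2$, and let $\Xx$ be the standard simplex in $\R^p$, with coordinates and vertices $\mathbf e_i$ indexed modulo $p$.
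Let $f$ be the linear map $\mathbf e_i\mapsto\mathbf e_{i+1}$, and take $\Xx_0=\{\mathbf e_0\}$ and $\Xx_u=\{x\in\Xx:\max_ix_i\le1/2\}$.
On the template of affine functions, the eigenvalues of $P$ are the $p$-th roots of unity.

The functions $W_t(x)=2(1-x_t)$ form a $(1,p)$-lasso of level $0$.
Now consider any affine $(L,K)$-lasso of level $\theta$ for which $p$ does not divide $K$.
Following the trajectory gives $W_t(\mathbf e_t)\le\theta$ for all $t\ge1$, so $W_L\le\theta$ at the two distinct vertices $\mathbf e_L$ and $\mathbf e_{L+K}$.
Their midpoint is unsafe, and hence $\theta\ge1$.
So the period in Theorem~\ref{thm:period} is necessary for this system.

\section{Conclusion}

We determined the optimal safety bound for every finite scheme of multi-step expectation inequalities with positive initial levels, and obtained closed forms for IBCs and $k$-IBCs.
We also showed that eventually periodic one-step certificates match all schemes to any accuracy.
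For finite-dimensional invariant templates of bounded functions, $k$-induction can improve on long interpolation chains only if the transition operator has a root of unity other than $1$ as an eigenvalue.
We have not bounded the length $L$ in Theorem~\ref{thm:normal} explicitly. For nonlinear systems, it also remains open which scheme is best at a fixed degree.

\appendix

\section{Eventually Periodic Covers}
\label{app:periodic}

We prove Lemma~\ref{lem:periodic}. Fix a cover $y$ and a number $\delta\in(0,1)$, and write $K=K_G$.
For any array $z=(z_e(t))$, we write $a^z$, $d^z$ and $C^z$ for the quantities of Definition~\ref{def:cover} computed from $z$. Without a superscript they refer to $y$.
Sums and nonnegative multiples of flows are flows.

The \emph{gain} of a walk of inner edges is the product of its gains. Carrying mass along the walk divides the mass by this gain.
We use the following terms.
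\begin{itemize}
\item A vertex is \emph{amplifying} if it lies on a simple cycle of free edges with gain less than $1$.
\item An edge is \emph{neutral} if it lies on a simple cycle of free edges with gain exactly $1$.
\item A time $t$ is \emph{rich} if some walk from the root, of length congruent to $t$ modulo $K$, visits an amplifying vertex and uses only free edges afterwards. Otherwise $t$ is \emph{poor}.
\end{itemize}
Rich times can be covered almost for free. For poor times, we isolate a bounded part of $y$ that is able to wait, and make it periodic by averaging delayed copies.

\subsection{Rich Times}
\label{app:rich}

We claim that there is an eventually $K$-periodic flow $y^*$ with $\cost(y^*)\le\delta$ and $a^{y^*}(t)\ge1$ for all large rich $t$.

Fix a rich residue, and split a walk witnessing it at the amplifying vertex $u$. Let $A$ be the gain of the second part.
By the choice of $K$, there is a closed walk of free edges at $u$ with length $K$ and gain $\kappa<1$.
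Send a positive mass along the first part, small enough that the cost is at most $\delta/K$.
Let it circulate on the closed walk until at least $H=A/(1-\kappa)$ arrives at $u$.
From then on, every $K$ steps, spend $\kappa H$ on the closed walk and $A$ on the second part. This is possible because $\kappa H+A=H$.
The closed walk returns $H$, and the second part delivers one unit at a time in the given residue class.
Summing these flows over the rich residues gives $y^*$.

\subsection{Decomposition into Trips}
\label{app:trips}

Call an edge \emph{paid} if it is an entry edge or has positive offset.
A \emph{trip} $\omega$ is a finite or infinite walk $e_0,e_1,\dots$ with departure times $t_0\in\N$ and $t_{i+1}=t_i+n_{e_i}$, in which $e_0$ is paid and all later edges are free.
Define
\[
y^\omega_{e_i}(t_i)=(\alpha_{e_1}\cdots\alpha_{e_i})^{-1},
\]
and let all other entries of $y^\omega$ be zero. We abbreviate $a^{y^\omega}$ to $a^\omega$.

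Define a measure $\mu$ on trips as follows. The initial pair $(e_0,t_0)$ has weight $y_{e_0}(t_0)$.
A trip that arrives at $u$ at time $t$ continues along a free edge $e$ leaving $u$ with probability $\alpha_ey_e(t)/a_u(t)$, and stops with the remaining probability. It stops surely if $a_u(t)=0$.
These are probabilities because $y$ is a flow.
The measure $\mu$ is finite, because $\cost(y)<\infty$ and every paid edge has a positive level or offset.
We have
\begin{equation}
\label{eq:decomp}
y=\int y^\omega\,d\mu(\omega).
\end{equation}
For paid edges this is immediate. For a free edge $e$ leaving $u$, induction on $t$ gives $\int a^\omega_u(t)\,d\mu=a_u(t)$, and multiplying by the continuation probability and by $1/\alpha_e$ gives $y_e(t)$.

If $y_e(t)>0$ for an inner edge $e$, then induction on $t$ shows that some walk of length $t$ leads from the root to the tail of $e$.
So $\mu$-almost every trip extends backwards to a walk that leaves the root at time $0$.
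Once such a trip has visited an amplifying vertex, all of its arrival times are rich.

A walk of free edges that avoids the amplifying vertices decomposes into simple cycles, each of gain at least $1$, and a simple path with fewer than $|V|$ edges.
Its gain is thus at least $1/\Gamma$, for a constant $\Gamma\ge1$ depending only on $G$.
Consequently, for almost every trip, $a^\omega(t)\le\Gamma$ at all poor times $t$.
If an infinite walk of this kind uses non-neutral edges infinitely often, then the decompositions of its prefixes contain more and more cycles of gain greater than $1$. There are only finitely many simple cycles, so the gains of the prefixes tend to infinity.

Let $\Omega_T$ be the set of infinite trips that start before time $T$, avoid the amplifying vertices, and use only neutral edges from time $T$ on. These sets increase with $T$; let $\Omega_\infty$ be their union.
A trip outside $\Omega_\infty$ is finite, or visits an amplifying vertex, or has gain tending to infinity. In each case, almost surely, $a^\omega(t)\to0$ along the poor times.

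Take $T\ge1$ so large that $\Gamma\mu(\Omega_\infty\setminus\Omega_T)\le\delta/2$, and put $z=\int_{\Omega_T}y^\omega\,d\mu$. Then:
\begin{enumerate}
\item[(i)] $z\le y$, and $z$ is bounded;
\item[(ii)] at times $t\ge T$, $z$ uses only neutral edges, and $d^z_v(t)=a^z_v(t)$ for all $v$;
\item[(iii)] $a^z(t)\ge1-\delta$ for all large poor $t$.
\end{enumerate}
Properties (i) and (ii) follow from the definition of $\Omega_T$ and the bound $\Gamma$.
Property (iii) follows from \eqref{eq:decomp}, dominated convergence, and $a(t)\ge1-C(t)\to1$.

\subsection{Averaging Delayed Copies}
\label{app:delay}

For each $T$ as above, we construct an eventually $K$-periodic flow $y^{T}$ with these properties: it agrees with $y$ before time $T$, it uses only free edges from time $T$ on, and
\begin{equation}
\label{eq:poor}
a^{y^T}(t)\ge(1-\delta)^2\qquad\text{for all large poor }t .
\end{equation}

For $t\ge T$, let $\sigma_v(t)$ be the part of $a^z_v(t)$ that departed before time $T$. It vanishes for $t\ge T+\bar n$.
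If $\sigma_v(t)>0$, then by (ii) some neutral edge leaves $v$. Hence there is a closed walk of free edges at $v$ with length $K$ and gain $1$.

For $j\in\N$, define $y^{(j)}$ to agree with $y$ before time $T$. From time $T$ on, it is the sum of two parts.
The first part carries each amount $\sigma_v(t)$ exactly $j$ times around the closed walk at $v$.
The second part is $z_e(t-jK)$, for $t\ge T+jK$.
Set $\sigma_v(t)=0$ for $t<T$. At vertex $v$ and time $t\ge T$, consumption exceeds delivery by $\sigma_v(t)-\sigma_v(t-jK)$ in the first part, and by $\sigma_v(t-jK)$ in the second.
The total $\sigma_v(t)$ is supplied by the departures of $y$ before time $T$, because $z\le y$.
So $y^{(j)}$ is a flow, and $y^{(j)}_e(t)=z_e(t-jK)$ for $t\ge T+\bar n+jK$.

Let $z^J(s)=\frac1J\sum_{j<J}z(s+jK)$ for $s\ge T$.
Since $z$ is bounded, $z^J$ converges pointwise along a subsequence, and the limit $\bar z$ is $K$-periodic.
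For $s\ge T+\bar n$, properties (ii) and (iii) give $d^{\bar z}_v(s)=a^{\bar z}_v(s)$, and $a^{\bar z}(s)\ge1-\delta$ if $s$ is poor.
Choose $J$ in the subsequence such that, on every edge,
\[
z^J(s)\ge(1-\delta)\bar z(s)\qquad\text{for }T+\bar n\le s<T+2\bar n .
\]
The flow $\frac1J\sum_{j<J}y^{(j)}$ takes the value $z^J(s)$ at time $s+(J-1)K$, for all $s\ge T+\bar n$.
Let $y^T$ follow this flow before time $T+2\bar n+(J-1)K$, and equal $(1-\delta)\bar z$ from that time on.
During the $\bar n$ steps before the switch, $y^T$ dominates $(1-\delta)\bar z$. The deliveries after the switch are therefore sufficient.
So $y^T$ is a flow with the required properties.

\subsection{Assembling the Cover}

The flow $y^T$ may fail to cover the times during its transition. We therefore spread the transition over many small parts.

Fix an integer $N\ge1/\delta$. Choose $T_1$ large enough for Appendix~\ref{app:trips}, with $C(T_1)\le\delta$, and such that $y^*$ covers all rich times $t\ge T_1$.
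Choose $T_1<T_2<\dots<T_{N+1}$ successively, so that \eqref{eq:poor} holds for $y^{T_i}$ at all poor times $t\ge T_{i+1}$. Put
\[
\hat y=y^*+\frac1N\sum_{i=1}^Ny^{T_i}.
\]
This flow is eventually $K$-periodic, and $\cost(\hat y)\le\cost(y)+\delta$. We check the three kinds of times.
\begin{itemize}
\item If $1\le t<T_1$, then $a^{\hat y}(t)+C^{\hat y}(t)\ge a(t)+C(t)-C(T_1)\ge1-\delta$.
\item If $t\ge T_1$ is rich, then $a^{\hat y}(t)\ge1$.
\item If $t\ge T_1$ is poor, then each $y^{T_i}$ with $t<T_i$ delivers $a(t)\ge1-C(t)\ge1-\delta$ at time $t$, and each $y^{T_i}$ with $t\ge T_{i+1}$ delivers at least $(1-\delta)^2$. At most one index $i$ is of neither kind. Hence $a^{\hat y}(t)\ge(1-\delta)^3$.
\end{itemize}
Thus $\tilde y=\hat y/(1-\delta)^3$ is an eventually $K$-periodic cover, of cost at most $(\cost(y)+\delta)/(1-\delta)^3$.
Taking $\delta$ small enough proves Lemma~\ref{lem:periodic}. \qed

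\end{document}
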